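\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\GF}{\mathrm{GF}}
\newcommand{\mybox}[1]{\begin{center}\fbox{\parbox{0.92\textwidth}{#1}}\end{center}}

\begin{document}

\title{A Simple Proof of Almost Optimal Proper Learning\\ of Sparse Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Bshouty's theorem on properly learning $s$-sparse polynomials over $\GF(2)$ under the uniform distribution. For $n$ variables and error $\epsilon=1/s^\beta$, $\beta\ge1$, the algorithm runs in polynomial time and makes
$$O\left(\left(s^{3+\log(\beta+1)}\log^2 s+s\log n\right)\log\frac1\epsilon\right)$$
queries. This implies Bshouty's bound and, up to logarithmic factors, improves its first summand by a factor of $s$. The algorithm sets random variables to zero until a single monomial is left, and then reads that monomial by binary search.
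\end{abstract}

\section{Introduction}

A function $f:\{0,1\}^n\to\{0,1\}$ is an \emph{$s$-sparse polynomial} if it is the sum over $\GF(2)$ of at most $s$ monomials. A \emph{proper learning algorithm} is given $s$, $\epsilon$, and black-box access to such an $f$. With probability at least $2/3$, it must output an $s$-sparse polynomial $h$ that disagrees with $f$ on at most an $\epsilon$ fraction of $\{0,1\}^n$. Throughout, $n,s\ge2$, $\log$ is to base $2$, and $H_2$ denotes binary entropy.

\subsection{Previous Results}

Clausen et al.~\cite{CDGK} and Roth and Benedek~\cite{RB} studied exact interpolation of sparse polynomials. Polynomial-time learning algorithms were given by Schapire and Sellie~\cite{SS}, Bshouty and Mansour~\cite{BM}, and Bshouty~\cite{B19}, among others. The first query bound sublinear in $1/\epsilon$ is the main theorem of Bshouty~\cite{B22}: for $\epsilon=1/s^\beta$, proper learning is possible in polynomial time with
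\begin{equation}\label{short}
\left(\frac s\epsilon\right)^{\frac{\log\beta}{\beta}+O(\frac1\beta)}+\tilde O(s)\left(\log\frac1\epsilon\right)\log n
\end{equation}
queries. Its precise form is the following.

\begin{theorem}[{\cite[Theorems 1 and 4]{B22}}]\label{old}
For $\epsilon=1/s^\beta$ with $\beta\ge1$, the $s$-sparse polynomials are properly learnable with
$$Q_U=\left(\frac s\epsilon\right)^{\gamma(\beta)+o_s(1)}+O\left(s\left(\log\frac1\epsilon\right)\log n\right)$$
queries in time $O(Q_Un)$, where
$$\gamma(\beta)=\min_{0<\eta\le1}\ \frac{\eta+1}{\beta+1}+\left(1+\frac1\eta\right)H_2\left(\frac1{(1+1/\eta)(\beta+1)}\right).$$
\end{theorem}

That paper also contains an almost matching lower bound, a second algorithm tuned to small $\beta$, and an application to testing, which we do not revisit. Later work treats non-adaptive learning~\cite{B23} and testing with $O(1/\epsilon)$ queries~\cite{BH26}. We know of no other proof of Theorem~\ref{old}.

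\subsection{Our Result}

We derive Theorem~\ref{old}, including its running time, from the following explicit bound.

\begin{theorem}\label{new}
For $\epsilon=1/s^\beta$ with $\beta\ge1$, the $s$-sparse polynomials are properly learnable with
$$Q=O\left(\left(s^{3+\log(\beta+1)}\log^2 s+s\log n\right)\log\frac1\epsilon\right)$$
queries in time $O(Q\cdot(n+s\log(1/\epsilon)))$. The implied constants are absolute.
\end{theorem}

As in~\cite{B22}, drawing a biased bit takes unit time. The exponents of $s/\epsilon$ in the first summands of the two bounds compare as follows.
\begin{center}
\begin{tabular}{|l|c|c|c|c|c|c|c|}
\hline
$\beta$ & 1&2&3&4&5&6&7\\
\hline
Theorem~\ref{old} &2.617&1.961&1.582&1.336&1.157&1.025&0.921\\
Theorem~\ref{new} &2.000&1.528&1.250&1.064&0.931&0.830&0.750\\
\hline
\end{tabular}
\end{center}

\section{Techniques}

We keep the outer plan of~\cite{B22}. The algorithm takes several random zero projections of $f$, so that every short monomial survives in one of them. It then finds the monomials of each projection one at a time, subtracting those already found.

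In~\cite{B22}, a monomial is found by setting random variables to zero until only the \emph{variables} of one monomial remain. Every step calls an expensive zero test, and the number of steps grows with $\log n$. Much of the proof is then spent making this $\log n$ additive. The variables are hashed into few buckets, as in~\cite{BHZ}, and the hashed polynomial is learned. Witnesses for its variables are computed and used to recover the original variables. Finally, this reduction is modified so that different projections share the recovered variables.

Our main observation is that one can stop earlier, when only one \emph{monomial} remains, however many variables are left. For this it suffices to break up each of the at most $\binom s2$ pairs of monomials, so the cost does not depend on $n$ (Lemma~\ref{isolate}). What remains is a conjunction, and binary search finds each of its variables with $O(\log n)$ single queries. The bound is therefore additive from the start. The hashing, the witnesses, and the sharing are not needed, and the zero test becomes one query.

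The second observation is that a monomial should be weighted by the inverse of its probability of surviving a projection. The expected weight of a projection is then at most $s$. One short induction (Lemma~\ref{hit}) shows that a nonzero sparse polynomial of small weight often takes the value~$1$. No entropy estimate or optimization of parameters enters the proof of Theorem~\ref{new}.

The other ingredients are known. The loop that shrinks a positive assignment is from~\cite{B19}, and biasing the random assignments towards $1$ is from~\cite{B22}. Lemma~\ref{hit} is a weighted variant of \cite[Lemma~3]{B22}, and its proof adapts the halving argument of~\cite{CDGK,RB}. Lemma~\ref{search} is standard group testing. Isolating monomials and identifying them by group testing is also used for real polynomials in~\cite{EKPR}, under an assumption that excludes cancellation. We prove everything that we use.

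\section{Definitions and Preliminary Results}

We identify an assignment with its set of ones, a monomial with the set $M\subseteq[n]$ of indices of its variables, and a polynomial $g$ with its set of monomials. Thus $|g|$ is the number of monomials of $g$. The \emph{zero projection} of $g$ to $A\subseteq[n]$ is
$$g_A=\{M\in g: M\subseteq A\}.$$
Note that $g(A)=|g_A|\bmod 2$ and $g_A(B)=g(A\cap B)$. Fix
$$q=\frac1{2(\beta+1)},\qquad p=1-q,\qquad \alpha=\log(\beta+1),$$
so that $q\le p$ and $2^{\alpha+1}q=1$. A set drawn from $\D_p$ contains each element of $[n]$ independently with probability $p$. Define
$$P(g)=\Pr_{B\sim\D_p}[g(B)=1]\qquad\text{and}\qquad W(g)=\sum_{M\in g}p^{-|M|}.$$

\begin{lemma}\label{hit}
Every polynomial $g\ne0$ satisfies $P(g)\ge \dfrac1{|g|^\alpha\, W(g)}$.
\end{lemma}
\begin{proof}
We use induction on the number of variables that occur in $g$. If there are none, then $g=1$ and both sides equal $1$. Otherwise write $g=g_0+x_ig_1$, where $g_1\neq0$ and $x_i$ occurs in neither $g_0$ nor $g_1$. Then
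$$|g|=|g_0|+|g_1|\qquad\text{and}\qquad W(g)=W(g_0)+W(g_1)/p.$$
If $g_0=0$, then $P(g)=pP(g_1)$, and the claim for $g_1$ gives the claim for $g$.

Suppose $g_0\ne0$, and reveal all the variables except $x_i$. If $g_0$ or $g_1$ takes the value $1$, then some value of $x_i$ makes $g$ equal to $1$, and that value has probability at least $q$. Hence $P(g)\ge q\max(P(g_0),P(g_1))$. By the induction hypothesis and the AM--GM inequality,
\[
P(g)\ge q\sqrt{P(g_0)P(g_1)}\ge\frac{q}{(|g|/2)^\alpha\,(W(g)/2)}=\frac1{|g|^\alpha\, W(g)}.\qedhere
\]
\end{proof}

\section{The Learning Algorithm}

\subsection{Finding a Monomial}

The following procedure makes $T$ queries to $g$.

\mybox{\textbf{Isolate}$(g,Z)$
\begin{enumerate}\setlength{\itemsep}{-2pt}
\item $A\gets Z$.
\item Repeat $T$ times: draw $B\sim\D_p$, and if $g(A\cap B)=1$ then $A\gets A\cap B$.
\item Return $A$.
\end{enumerate}}

\begin{lemma}\label{isolate}
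Suppose $1\le|g_Z|\le s$ and $W(g_Z)\le L$. Then \textbf{\textup{Isolate}}$(g,Z)$ returns a set $A\subseteq Z$ with $|g_A|=1$, except with probability at most $s^2\exp(-qT/(s^\alpha L))$.
\end{lemma}
\begin{proof}
The procedure moves only to sets on which $g$ is $1$, so $g_A\ne0$ throughout. It remains to bound the probability that two monomials survive.

Fix two distinct monomials of $g_Z$, and name them $M,N$ so that there is an $i\in N\setminus M$. Consider an iteration that starts with $M\cup N\subseteq A$. The polynomial $g'=g_{A\setminus\{i\}}$ contains $M$ and is a subset of $g_Z$, so $P(g')\ge1/(s^\alpha L)$ by Lemma~\ref{hit}. Since $g'$ does not depend on $x_i$, with probability at least $q/(s^\alpha L)$ we have both $i\notin B$ and $g'(B)=1$. In that case $g(A\cap B)=g'(B)=1$, so $i$ is removed from $A$ and $N$ is removed from $g_A$.

Thus $M$ and $N$ both survive all $T$ iterations with probability at most $(1-q/(s^\alpha L))^T$. A union bound over the pairs gives the lemma.
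\end{proof}

\begin{lemma}\label{search}
There is a procedure \textbf{\textup{Search}}$(g,A)$ that, when $g_A=\{M\}$, finds $M$ with at most $1+|M|(\lceil\log n\rceil+1)$ queries to $g$.
\end{lemma}
\begin{proof}
For $B\subseteq A$ we have $g(B)=1$ if and only if $M\subseteq B$. Keep a set $K\subseteq M$, initially empty. If $g(K)=1$, return $K$, which equals $M$. Otherwise $A\setminus K$ meets $M$. A set $S\subseteq A$ meets $M$ if and only if $g(A\setminus S)=0$, so repeated halving of $A\setminus K$ finds an element of $M\setminus K$ with at most $\lceil\log n\rceil$ queries. Add it to $K$ and repeat.
\end{proof}

\subsection{The Algorithm}

Set
$$w=\lceil s\ln(10s)\rceil,\qquad L=10ws,\qquad D=\frac{\ln L}{q},\qquad T=\lceil2Ds^\alpha L\rceil.$$

\mybox{\textbf{Learn}$(f,s,\epsilon)$
\begin{enumerate}\setlength{\itemsep}{-2pt}
\item $h\gets0$. Draw $Z_1,\ldots,Z_w\sim\D_p$ independently.
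\item For $j=1,\ldots,w$:
\item\label{call} \qquad $A\gets\textbf{Isolate}(f+h,Z_j)$.
\item \qquad If $(f+h)(A)=1$, then $h\gets h+\textbf{Search}(f+h,A)$ and go to step~\ref{call}.
\item Output $h$.
\end{enumerate}}

A query to $f+h$ costs one query to $f$. To bound the cost of unsuccessful runs, the algorithm gives up and outputs $0$ if a search finds more than $D$ variables, or if an $(s+1)$-st search is about to begin.

\begin{proof}[Proof of Theorem~\ref{new}]
\emph{Complexity.} Each call to \textbf{Isolate} either is the last one for its $j$ or is followed by a search. So there are at most $w+s\le2w$ calls, and $O(wT+sD\log n)$ queries in total. This is the stated bound, because
$$w=O(s\log s),\qquad L=O(s^2\log s),\qquad D=O(\beta\log s)=O(\log(1/\epsilon)).$$
For each query, forming the assignment takes time $O(n)$ and evaluating $h$ takes time $O(sD)$.

\medskip\noindent\emph{Correctness.} Let $d=\log(s/\epsilon)=(\beta+1)\log s$. We need two events.
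\begin{itemize}
\item[$E_1$:] Every $M\in f$ with $|M|\le d$ is contained in some $Z_j$.
\item[$E_2$:] $W(f_{Z_j})\le L$ for every $j$.
\end{itemize}
Bernoulli's inequality gives $p^{\beta+1}\ge1/2$, and so $p^d\ge1/s$. Hence $E_1$ fails with probability at most $s(1-1/s)^w\le1/10$. Next,
$$\E[W(f_{Z_j})]=\sum_{M\in f}p^{|M|}p^{-|M|}\le s,$$
so by Markov's inequality $E_2$ fails with probability at most $ws/L=1/10$. Fix $Z_1,\ldots,Z_w$ for which both events hold. Every $M\in f_{Z_j}$ then satisfies $e^{q|M|}\le p^{-|M|}\le L$, and so $|M|\le D$.

Write $g=f+h$. Say that a call to \textbf{Isolate} \emph{fails} if $g_{Z_j}\ne0$ and it returns $A$ with $|g_A|\ne1$. We claim that, until a call fails, $h\subseteq f$ and the algorithm does not give up. Indeed, suppose $h\subseteq f$, so that $g=f\setminus h$, and suppose the current call does not fail.
\begin{itemize}
\item If $g_{Z_j}=0$, then $g(A)=0$, and the algorithm moves to the next $j$ with $f_{Z_j}\subseteq h$.
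\item Otherwise $g_A=\{M\}$ for some $M\in f_{Z_j}\setminus h$. Then $g(A)=1$, and by Lemma~\ref{search} the monomial $M$ is added to $h$. Here $|M|\le D$, and this case occurs at most $|f|\le s$ times.
\end{itemize}
This proves the claim. In particular, if no earlier call has failed, then $g_{Z_j}\subseteq f_{Z_j}$, and by Lemma~\ref{isolate} the current call fails with probability at most $s^2e^{-2qD}=s^2/L^2=1/(100w^2)$. There are at most $2w$ calls, so the probability that any of them fails is less than $1/10$.

Altogether, with probability at least $7/10$, the output $h$ is a subset of $f$ that contains every $f_{Z_j}$, and $E_1$ holds. Then $h$ is $s$-sparse, and $f+h$ consists of at most $s$ monomials, all of size greater than $d$. For uniform $x$ this gives $\Pr[f(x)\ne h(x)]\le s2^{-d}=\epsilon$.
\end{proof}

\subsection{Comparing the Bounds}

\begin{proof}[Proof of Theorem~\ref{old}]
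We first check that $(\beta+1)\gamma(\beta)\ge4+\alpha$. Let $0<\eta\le1$. The function $2^\eta/\eta$ decreases on $(0,1]$, so $2^\eta(1+1/\eta)$ is at least $1+2\sqrt2$ for $\eta\le1/2$ and at least $\sqrt2+2$ for $\eta\ge1/2$. Both values exceed $27/8$. Put $k=(1+1/\eta)(\beta+1)\ge4$. The expression minimized in $\gamma(\beta)$, multiplied by $\beta+1$, is
\begin{align*}
1+\eta+kH_2(1/k)&=1+\alpha+\log\left[2^\eta\left(1+\frac1\eta\right)\left(1+\frac1{k-1}\right)^{k-1}\right]\\
&\ge1+\alpha+\log\left[\frac{27}8\left(\frac43\right)^3\right]=4+\alpha.
\end{align*}
Since $s/\epsilon=s^{\beta+1}$, it follows that $s^{4+\alpha}\log^4(s/\epsilon)\le(s/\epsilon)^{\gamma(\beta)+o_s(1)}$, uniformly in $\beta$. So the query bound $Q$ of Theorem~\ref{new} is within $Q_U$, with a factor of $s$ to spare in the first summand. The running time is
\[
O\bigl(Qn+Qs\log(1/\epsilon)\bigr)=O\bigl(Qn+n\,s^{4+\alpha}\log^4(s/\epsilon)\bigr)=O(Q_Un).\qedhere
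\]
\end{proof}

\paragraph{Remark.} The short form~(\ref{short}) can also be read directly from Theorem~\ref{new}. Since $s\le(s/\epsilon)^{1/\beta}$, the first summand of $Q$ is at most
$$\beta\cdot s^{\log\beta+O(1)}\le\beta\cdot(s/\epsilon)^{\frac{\log\beta}\beta+O(\frac1\beta)}.$$
The leading factor is a constant for fixed $\beta$, and is absorbed in the exponent whenever $\beta\le s^{O(1)}$. For larger $\beta$, (\ref{short}) is to be read up to factors polynomial in $\log(1/\epsilon)$, which the proof in~\cite{B22} also incurs. Some such factor is necessary. For $s=3$ and $\epsilon=2^{-n-1}$, the $\binom n2$ polynomials $(1+x_i+x_j)\prod_{\ell\ne i,j}x_\ell$ are at pairwise distance $4\epsilon$, and each differs from $x_1\cdots x_n$ at a single point. Learning them therefore takes $\Omega(n^2)=\Omega(\beta^2)$ queries, whereas $s^{\log\beta}=\beta^{\log3}$.

\end{document}
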